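# NOISE AND THE STABILITY OF DISCOUNTED OPTIMAL GROWTH IN A CONVEX ACTIVITY ANALYSIS MODEL

Claude

*Autonomous unpublished manuscript*

We study a convex multisector growth model in an arbitrary stationary environment. Input requirements are strictly convex, nature supplies some of every commodity, and outputs receive bounded additive or multiplicative shocks. Neither differentiability nor interiority is assumed. For discount factors near one we prove the following. (i) If the output shocks are independent over time and of the environment, and their law is not singular, there is a unique steady state, and it is globally stable in distribution. (ii) If, in addition, input requirements are strongly convex and outputs are Lipschitz, all optimal programs converge almost surely to one stationary function of the history of shocks. In such economies the same conclusion holds for serially dependent shocks with finite Fisher information. (iii) For independent additive shocks, nonsingularity is also necessary if conclusion (ii), or merely the existence of such a stationary optimal program, is to hold in every strongly convex economy of the class, which allows for leisure and random tastes.

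## 1. INTRODUCTION

WHEN FUTURE UTILITIES ARE DISCOUNTED, does an optimally planned economy with many sectors and random shocks forget its initial stocks? Brock and Majumdar [6] showed that it does if, among other things, the shocks are independent and a Hamiltonian has enough curvature. Majumdar and Radner [13] asked for a theory that would admit general stationary shocks and would rest on assumptions about technology and preferences. In a nonlinear activity analysis model they obtained a continuous optimal policy and a steady state, that is, an invariant joint distribution of stocks and histories. They did not determine whether the steady state is unique or stable. Nor did they determine whether the stocks in it are a function of the history of shocks, as in the undiscounted stationary programs of Radner [21].

The closest answer known to us is due to Marimon [14, 15]. For stationary shocks and discount factors near one, he proved the existence of a modified golden rule and the convergence to it of interior optimal programs, under strengthened forms of the deterministic stability conditions. In activity analysis, however, corners are to be expected. Activities shut down, some goods are not consumed, and resource constraints bind. The value function can then have kinks, and kinks can destroy stability. Section 3.1 exhibits an elementary economy with a kink that has a continuum of steady states at every discount factor near one.

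This paper shows that suitable uncertainty about outputs removes the difficulty, and determines which independent additive shocks do so. Suppose first that output shocks are *transitory*, meaning independent over time and of the rest of the environment, which may be any stationary process. Suppose also that their law has a nonzero absolutely continuous part, however small. Then strict convexity gives a unique steady state, stable in distribution, for all discount factors near one (Theorem 3.1). Strong convexity gives geometric convergence of sample paths (Theorem 3.2).

Serially dependent shocks raise a new problem, because a shock changes expectations as well as stocks. It is not enough that each shock have a smooth density given the past. It is enough that the whole process have finite Fisher information with respect to a displacement of a single shock. Under strong convexity, this information bounds the curvature of the expected value function, uniformly in the discount factor (Proposition 3.1). Convergence of sample paths follows with no Markov, mixing, or ergodicity assumption (Theorem 3.3).

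We then prove a converse. For *every* compactly supported singular law of transitory additive shocks, in any dimension, there is a fixed strongly convex economy in which, along a sequence of discount factors tending to one, no steady state is a function of the history of shocks (Theorem 4.1). Thus such a law stabilizes all strongly convex economies if and only if it is nonsingular (Theorem 4.2). The construction also shows that, with strict convexity alone, stability in distribution cannot be improved to convergence of sample paths.

Several of our tools are borrowed. The use of concavity as a Liapounov function belongs to the value-loss tradition of Cass and Shell [7] and McKenzie [17]. Montrucchio [19] derived a deterministic turnpike theorem from a bound on the curvature of the value function. Theorem 3.1 joins McKenzie's neighborhood argument to Doeblin's coupling (see [12]); Conforti [8] uses coupling to obtain turnpike theorems for controlled diffusions. Blume, Easley, and O'Hara [3] used noise to obtain differentiability in dynamic programs, and Proposition 3.1 starts from the likelihood-ratio formula for derivatives (see [10]). Our counterexamples use the method of Mitra and Sorger [18] for rationalizing a policy, in the line of work begun by Boldrin and Montrucchio [4]. Here, however, the law of the shocks is prescribed, and one utility function must serve for discount factors arbitrarily near one. Random maps without stationary solutions that are functions of the noise were found, outside of optimization, by Ochs and Oseledets [20].

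Three restrictions should be kept in mind. We assume throughout that stocks cannot fall to zero. The positive results concern discount factors near one, with a threshold that depends on the economy. The converse is proved for additive shocks, and its examples use leisure and random tastes.

Section 2 describes the model, Section 3 contains the stability theorems, and Section 4 contains the converse. Three mathematical lemmas are proved in the Appendix.

## 2. A CONVEX ACTIVITY ANALYSIS MODEL WITH OUTPUT SHOCKS

### 2.1. *Notation*

The Euclidean norm is $|x|$. We write $x\gg0$ if all coordinates of $x$ are positive. The $i$th unit vector is $\mathbf 1_i$, and $\mathbf 1$ is the vector of ones. The derivative in the direction $v$ is $\partial_v$. If $F$ is convex and a subgradient $p'$ at $x'$ has been chosen, we put
$$D_F(x,x')=F(x)-F(x')-p'\cdot(x-x')\ge0 .$$
A probability measure on $R^m$ is *singular* if it is carried by a set of Lebesgue measure zero, and *nonsingular* otherwise. The total variation distance between two probability measures is the supremum of the differences between the probabilities they give to the same event.

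### 2.2. *Shocks and Histories*

There are $m$ producible commodities. At date $t$ the planner observes an *environment* $\omega_t$, in a compact metric space $\Omega$, and an *output shock* $\xi_t$, in a bounded subset of $R^m$. The process $(\omega_t,\xi_t)_{t=-\infty}^{\infty}$ is stationary. Let $h_t=(\omega_s)_{s\le t}$, an element of the compact product space $H$. Let $e_t=(\omega_s,\xi_s)_{s\le t}$ be the *full history*, and let $\nu$ be its law.

A shock $\xi$ turns a planned output $y$ into a stock $y*\xi$. We treat two cases together:
$$y*\xi=y+\xi\quad(\textit{additive}),\qquad y*\xi=(y_i\exp\xi_i)_{i\le m}\quad(\textit{multiplicative}).$$
In both, $y*\xi$ is affine and increasing in $y$, and $(y*w)*\xi=y*(\xi+w)$.

The output shocks are *transitory with law* $\mu$ if they are independent, have the common law $\mu$, and are independent of the process $(\omega_t)$.

### 2.3. *Technology and Preferences*

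Activity levels $z$ lie in a compact convex set $Z\subset R^J_+$ containing $0$. They require commodity inputs $R(h,z)\in R^m_+$ and labor $l(h,z)\ge0$. The supply of labor is $M(h)>0$. Given the stock $k_t$, the choice $z_t$ is *feasible* if consumption $k_t-R(h_t,z_t)$ and leisure $M(h_t)-l(h_t,z_t)$ are nonnegative. The next stock is

$$(2.1)\qquad k_{t+1}=P(h_{t+1},z_t)*\xi_{t+1}.$$

Consumption $c$ and leisure $c_0$ yield utility $u(h,c,c_0)$.

ASSUMPTION A.1: $R$, $l$, $M$, and $P$ are continuous. As functions of $z$, each $R_i$ and $l$ are convex and vanish at $0$, and each $P_i$ is concave.

ASSUMPTION A.2: $u$ is continuous on $H\times R^m_+\times R_+$, and is concave and nondecreasing in $(c,c_0)$.

Commodity $i$ is *desirable* if $u$ is everywhere strictly increasing in $c_i$. Let $r(h,z)$ be the sum of $R_i(h,z)$ over the desirable commodities.

ASSUMPTION A.3: For each $h$, $r(h,\cdot)$ is strictly convex.

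ASSUMPTION A.4: $P(h,z)\gg0$ and $P(h,z)*\xi\gg0$ for all $h$, all $z$, and all $\xi$ in the support of $\xi_0$.

By an *economy* we mean a model satisfying A.1–A.4. The discount factor is not part of its description. An economy is *strongly convex* if it also satisfies the following.

ASSUMPTION A.5: For some $\alpha_0>0$, $r(h,z)-\alpha_0|z|^2$ is convex in $z$ for all $h$. Moreover, $P$ is Lipschitz in $z$, uniformly in $h$.

In [13], inputs add across activities, the labor constraint supplies the bound on $Z$, and the convexity assumptions imply our A.3. The main departure is A.4, which counts gifts of nature in $P$. It replaces the condition $P(h,0)=0$ of [13], under which zero stocks are always a steady state. We also require concave outputs, and we allow utility to depend on leisure and on the environment.

By A.4 we can choose compact boxes $Y\subset(0,\infty)^m$ and $\Xi\subset R^m$, containing in their interiors the range of $P$ and the support of $\xi_0$, and numbers $0<a<b$, such that
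$$y*\xi\in K_0\equiv[a,b]^m\qquad(y\in Y,\ \xi\in\Xi).$$
Every stock after the initial one lies in $K_0$, so we lose nothing by taking initial stocks in $K=[0,b]^m$. Under A.5, $L$ denotes a common Lipschitz constant for the maps $z\mapsto P(h,z)$, $z\mapsto P(h,z)*\xi$, and $y\mapsto y*\xi$.

Let $\mathscr E$ be the space of all histories with entries in $\Omega\times\Xi$. We fix on $\mathscr E$ a Borel version of the conditional law of $(\omega_{t+1},\xi_{t+1})$ given $e_t$. For transitory shocks we take the product of $\mu$ with a version of the law of $\omega_{t+1}$ given $h_t$. Conditional expectation at date $t$ is written $E_t$.

### 2.4. *Optimal Programs and the Concavity Gap*

A *program* chooses feasible activity levels $z_t$, $t\ge0$, as Borel functions of $e_t$. It is *optimal* if it maximizes the expected sum of utilities discounted by $\delta\in(0,1)$. The value $V(e,k)$ is bounded and Borel, and is continuous, concave, and nondecreasing in $k$. It satisfies

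$$(2.2)\qquad V(e_0,k)=\max_{z\text{ feasible}}\Big\{u\big(h_0,k-R(h_0,z),M(h_0)-l(h_0,z)\big)+\delta E_0V\big(e_1,P(h_1,z)*\xi_1\big)\Big\}.$$

These facts are recalled in L.a.1 of the Appendix. With transitory shocks, $V$ depends on $e$ only through $h$.

LEMMA 2.1: *There are constants $B$ and $\Lambda$, independent of $\delta$ and $e$, such that $V(e,\cdot)$ has oscillation at most $B$ on $K$ and is $\Lambda$-Lipschitz on $K_0$.*

PROOF: Let $\bar u$ be the oscillation of $u$ on $H\times K\times[0,\max M]$, and let $\Delta=\sup_e[V(e,b\mathbf 1)-V(e,0)]$. By concavity, $V(e,b\mathbf 1)-V(e,a\mathbf 1)\le(1-a/b)\Delta$. The next stock always lies between $a\mathbf 1$ and $b\mathbf 1$, so (2.2) gives $\Delta\le\bar u+(1-a/b)\Delta$. Hence $B=\bar u b/a$ will do. By concavity again, the slope of $V$ in the $i$th coordinate lies in $[0,B/a]$ where $k_i\ge a$. Take $\Lambda=\sqrt m\,B/a$. *Q.E.D.*

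Our Liapounov function is the *concavity gap*
$$G(e,k,k')=V\big(e,\tfrac12(k+k')\big)-\tfrac12V(e,k)-\tfrac12V(e,k'),\qquad 0\le G\le B .$$

LEMMA 2.2: *There is a continuous function $g(h,z,z')\ge0$, independent of $\delta$ and positive when $z\ne z'$, with the following property. If $z$ and $z'$ attain the maximum in (2.2) at $k$ and $k'$, then*

$$(2.3)\qquad G(e_0,k,k')\ge g(h_0,z,z')+\delta E_0\,G\big(e_1,P(h_1,z)*\xi_1,\,P(h_1,z')*\xi_1\big).$$

*Under A.5, $g\ge\alpha|z-z'|^2$ for some $\alpha>0$. The maximizer $f(e,k)$ in (2.2) is unique and is continuous in $k$.*

PROOF: For a desirable $i$, the increment $u(h,c+b\mathbf 1_i,c_0)-u(h,c,c_0)$ has a positive minimum on $H\times K\times[0,\max M]$. By concavity there is therefore $u_0>0$ such that adding $s\in[0,b]$ units of any desirable commodity raises utility by at least $u_0s$ on this set.

The midpoint $\bar z$ of $z$ and $z'$ is feasible at the midpoint of $k$ and $k'$. It yields at least the average leisure and at least the average next stock. Consumption exceeds its average by the nonnegative vector $\frac12R(h_0,z)+\frac12R(h_0,z')-R(h_0,\bar z)$, whose coordinates are at most $b$. Using its largest desirable coordinate, we obtain (2.3) with
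$$g(h,z,z')=\frac{u_0}{m}\Big[\tfrac12r(h,z)+\tfrac12r(h,z')-r(h,\bar z)\Big].$$
The stated properties of $g$ follow from A.3 and A.5. Taking $k'=k$ in (2.3) gives uniqueness. Letting $k'\to k$ gives continuity. *Q.E.D.*

When two optimal programs $(k_t,z_t)$ and $(k'_t,z'_t)$ face the same shocks, we write $G_t=G(e_t,k_t,k'_t)$. In a strongly convex economy,

$$(2.4)\qquad G_t\ge\alpha|z_t-z'_t|^2+\delta E_tG_{t+1},\qquad |k_{t+1}-k'_{t+1}|\le L|z_t-z'_t|\le L\sqrt{G_t/\alpha}.$$

### 2.5. *Steady States*

Under the policy $f$, the process $(e_t,k_t)$ is Markovian. A *steady state* is an invariant distribution of this process whose first marginal is $\nu$. It is *pure* if it is carried by the graph of a Borel function $k^*:\mathscr E\to K$. A pure steady state is a stochastic modified golden rule: all fluctuations of the stocks are accounted for by the shocks.

The economy has the *turnpike property* at $\delta$ if there are $C$ and $\lambda<1$ such that, for $\nu$-almost every $e_0$ and all $k_0,k'_0\in K$, the two optimal programs satisfy

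$$(2.5)\qquad E_0|k_t-k'_t|\le C\lambda^t\qquad(t\ge0).$$

LEMMA 2.3: *If the turnpike property holds, there is exactly one steady state, and it is pure. Every optimal program satisfies $E|k_t-k^*(e_t)|\le C\lambda^t$, and hence $k_t-k^*(e_t)\to0$ almost surely at a geometric rate.*

PROOF: Let $k^n(e_0)$ be the stock at date $0$ when $f$ is followed from zero stocks at date $-n$. Conditioning on $e_{-n}$ in (2.5) gives $E|k^{n+1}-k^n|\le C\lambda^n$. Thus $k^n$ converges almost surely to a Borel function $k^*$. By the continuity of $f$ in $k$, we may pass to the limit in
$$k^{n+1}(e_1)=P\big(h_1,f(e_0,k^n(e_0))\big)*\xi_1 .$$
So $k^*$ defines a pure steady state. The estimate is (2.5), and the almost sure statement follows from the Borel–Cantelli lemma. In any steady state, $E|k_t-k^*(e_t)|$ does not depend on $t$, and so it is zero. *Q.E.D.*

## 3. STABILITY OF THE PROCESS OF OPTIMAL ACCUMULATION

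### 3.1. *An Example*

Convexity alone does not give stability, and neither does a smooth conditional density of the next shock. Let $m=2$, $Z=[0,1]$, $l(z)=z$, $M=1$, and
$$R(z)=(z,z^2),\qquad P(z)=(z+2,z+2),\qquad u=c_2+\min\{c_1-2,\ 4(c_1-2)\}.$$
Let the shocks be additive, with $\xi_t=\eta_t-\eta_{t-1}$. The $\eta_t$ are independent and identically distributed in $[-\frac18,\frac18]^2$, with mean zero. This economy is strongly convex. By the law of large numbers, $\eta_t=\lim_n n^{-1}\sum_{j=1}^n(\eta_t-\eta_{t-j})$ almost surely, so $\eta_t$ is known at date $t$.

Fix $\delta\ge\frac78$ and any $\bar p\in[2,3]$. Put
$$\zeta=\tfrac12[\delta-(1-\delta)\bar p]\in[\tfrac14,\tfrac12],\qquad z_t=\zeta+\eta_{t,1},\qquad p_t=\bar p-2\eta_{t,1}\in[1,4].$$
This stationary program is feasible, and it consumes exactly $2$ units of the first commodity. Hence $(p_t,1)$ is a supergradient of $u$ along it. If another program from the same stock uses $z_t+\Delta_t$, its gain in utility at date $t$ is at most
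$$(p_t+1)\Delta_{t-1}-(p_t+2z_t)\Delta_t,\qquad\Delta_{-1}=0.$$
Since $p_t+2z_t=\delta E_t(p_{t+1}+1)$, the expected discounted sum of these bounds is zero. The program is therefore optimal, and each $\bar p$ gives a different steady state.

One may take $\eta_t=0$. One may also give $\eta_t$ a smooth density, in which case $\xi_{t+1}$ has a smooth density given the entire past.

### 3.2. *Transitory Shocks*

Suppose that the shocks are transitory with a nonsingular law $\mu$. We can then fix a bounded Borel function $\varphi\ge0$ such that

$$(3.1)\qquad \mu(dx)\ge\varphi(x)\,dx,\qquad \int\varphi\,dx=2\kappa>0 .$$

THEOREM 3.1: *Assume A.1–A.4, and let the output shocks be transitory with a nonsingular law. There are $\delta_0<1$ and $\lambda<1$ such that, for every $\delta\in[\delta_0,1)$, there is exactly one steady state. For any initial distribution with first marginal $\nu$, the law of $(h_t,k_t)$ is within $2\lambda^t$, in total variation, of its law in the steady state.*

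PROOF: Given $h$, $z$, and $z'$, define $w$ by $P(h,z')=P(h,z)*w$, and put $\varphi_w(x)=\min\{\varphi(x),\varphi(x-w)\}$. Translation is continuous in $L^1$, and $P$ is uniformly continuous. So there is $\rho>0$ such that $\int\varphi_w\ge\kappa$ whenever $|z-z'|<\rho$. By compactness there is $\gamma>0$ such that $g\ge\gamma$ whenever $|z-z'|\ge\rho$. Choose $\delta_0$ with $(1-\delta_0)B\le\gamma/2$.

We construct two copies $(h_t,k_t)$ and $(h_t,k'_t)$ of the optimal process with a common environment. If $k_t=k'_t$, or if $|z_t-z'_t|\ge\rho$, both receive the same next output shock. Otherwise, first draw $\omega_{t+1}$, which determines $w$. With probability $\int\varphi_w$, draw $\xi$ with density proportional to $\varphi_w$, and set $\xi'=\xi-w$. The next stocks then coincide. On this event the sub-probability laws of both $\xi$ and $\xi'$ are dominated by $\mu$. On the complementary event, draw $\xi$ and $\xi'$ independently from the normalized remainders. Each copy has the correct transition law.

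Let $D=(B+\gamma)/\kappa$. Put $\Psi_t=D+G(h_t,k_t,k'_t)$ if $k_t\ne k'_t$, and $\Psi_t=0$ otherwise. Suppose $k_t\ne k'_t$. If $|z_t-z'_t|\ge\rho$, then (2.3) gives
$$E_t\Psi_{t+1}\le\Psi_t-\gamma+(1-\delta)B\le\Psi_t-\gamma/2 .$$
If $|z_t-z'_t|<\rho$, then
$$E_t\Psi_{t+1}\le(1-\kappa)(B+D)\le D-\gamma\le\Psi_t-\gamma .$$
Since $\Psi_t\le B+D\le2D$, in all cases $E_t\Psi_{t+1}\le\lambda\Psi_t$, where $\lambda=1-\gamma/(4D)$. Thus $\Pr(k_t\ne k'_t)\le2\lambda^t$.

Any two laws on $H\times K$ with the same first marginal can be realized with a common $h_0$. After $t$ periods they are therefore within $2\lambda^t$ of each other. Apply this to a law with the stationary first marginal and to its image after one period. The successive laws form a Cauchy sequence in total variation. Their limit is invariant, is the only invariant law with this marginal, and attracts at the stated rate.

Finally, the law of $(h_0,k_0)$ determines that of $(h_t,k_t,\xi_1,\dots,\xi_t)$ for every $t$. The invariant law on $H\times K$ therefore extends, by Kolmogorov's theorem, to exactly one steady state on $\mathscr E\times K$. *Q.E.D.*

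The two copies in this proof do not always receive the same shocks. To compare programs that do, we use the fact that a Lipschitz concave function has bounded curvature outside a set of small volume.

THEOREM 3.2: *Assume A.1–A.5, and let the output shocks be transitory with a nonsingular law. There is $\delta_0<1$ such that the turnpike property holds for all $\delta\in[\delta_0,1)$, with $C$ and $\lambda$ independent of $\delta$.*

PROOF: For a number $N$ to be chosen, call $k\in K_0$ *regular at $h$* if
$$G(h,k,k')\le N|k-k'|^2\qquad\text{for all }k'\in K_0 .$$
It suffices to test countably many $k'$, so this is a Borel condition. By Lemma 2.1 and L.a.2, the points that are not regular at $h$ have volume at most $6m^2\Lambda b^{m-1}/N$.

By (3.1), the law of $y*\xi$ dominates a measure of mass $2\kappa$ whose density is bounded uniformly in $y\in Y$. We can therefore fix $N$, independently of $\delta$, $h$, and $y$, so that $y*\xi$ is regular at $h$ with probability at least $\kappa$. Let $\chi_t$ be the indicator of the event that $k_t$ is regular at $h_t$. Since $\xi_{t+1}$ is independent of $(e_t,\omega_{t+1})$, we have $E_t\chi_{t+1}\ge\kappa$.

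Put $\beta=\alpha/(NL^2)$. Then $\alpha|z_t-z'_t|^2\ge\beta\chi_{t+1}G_{t+1}$, and (2.4) yields
$$G_t\ge E_t\big[(\delta+\beta\chi_{t+1})G_{t+1}\big]\ge\delta E_t\big[(1+\beta)^{\chi_{t+1}}G_{t+1}\big].$$
With $X_t=(1+\beta)^{\chi_1+\dots+\chi_t}$, it follows that
$$E_0[X_tG_t]\le B\delta^{-t},\qquad E_0[X_t^{-1}]\le\lambda_0^t,\quad\text{where }\lambda_0=1-\frac{\kappa\beta}{1+\beta}.$$
By the Cauchy–Schwarz inequality, $E_0\sqrt{G_t}\le\sqrt B\,(\lambda_0/\delta)^{t/2}$. Choose $\delta_0\in(\lambda_0,1)$ and use the second part of (2.4). *Q.E.D.*

### 3.3. *Serially Dependent Shocks*

If $\xi_{t+1}$ carries news about the future, it moves the value function as well as the stock. The stock may then always land on a kink, and the preceding argument fails. We need a condition that involves the shocks after a given date as well as those before it.

Let $Q$ be the conditional law of $(\xi_1,\omega_2,\xi_2,\omega_3,\dots)$ given $(e_0,\omega_1)$.

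ASSUMPTION A.6 (finite Fisher information): There is $I<\infty$ with the following property. For almost every $(e_0,\omega_1)$ there is a random $m$-vector $S$, with $E_Q|S|^2\le I$, such that for every bounded Borel function $\Phi$ the map
$$w\mapsto E_Q\,\Phi(\xi_1+w,\omega_2,\xi_2,\dots)$$
is differentiable at $w=0$, with gradient $E_Q[S\Phi]$.

For example, let $(\omega_t)$ be any stationary process. Let $\xi_t$ be a bounded function of $h_t$ plus a stable autoregression $x_t=\sum_{j=1}^nA_jx_{t-j}+\eta_t$. Suppose that the $\eta_t$ are independent of each other and of the environment, and have a compactly supported $C^1$ density $\phi$ with $\int|\nabla\phi|^2/\phi<\infty$. Displacing $\xi_1$ alone by $w$ displaces $\eta_1$ by $w$ and $\eta_{1+j}$ by $-A_jw$. So A.6 holds with
$$S=-\nabla\log\phi(\eta_1)+\sum_{j=1}^nA_j^{\top}\nabla\log\phi(\eta_{1+j}).$$

Given $(e_0,\omega_1)$, the expected value of a planned output $y\in Y$ is $W(y)=E_QV(e_1,y*\xi_1)$. This function is concave and $\Lambda L$-Lipschitz. Its concavity gap is
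$$\Gamma(y,y')=W\big(\tfrac12(y+y')\big)-\tfrac12W(y)-\tfrac12W(y')=E_QG(e_1,y*\xi_1,y'*\xi_1).$$

PROPOSITION 3.1: *Under A.1–A.6 there is $N$, independent of $\delta$, such that for almost every $(e_0,\omega_1)$ and all $y,y'$ in the interior of $Y$,*
$$\Gamma(y,y')\le N|y-y'|^2 .$$

PROOF: We first derive a formula for the prices that support $W$. Let $U_y(\xi_1,\omega_2,\xi_2,\dots)$ be the realized sum $\sum_{t\ge1}\delta^{t-1}u_t$ of utilities when $f$ is followed from the stock $y*\xi_1$ at date $1$. It is defined for all sequences with entries in $\Omega$ and $\Xi$; set it equal to zero elsewhere. It is bounded, and $E_QU_y=W(y)$.

Let $w$ be so small that $y*w\in Y$ and $\xi_1+w\in\Xi$ almost surely. A planner with the stock $(y*w)*\xi_1=y*(\xi_1+w)$ can choose the activities that $f$ would prescribe if planned output had been $y$ and the first shock had been $\xi_1+w$. This is feasible, because the output shocks enter constraints and utilities only through the stocks. Therefore
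$$W(y*w)\ge E_QU_y(\xi_1+w,\omega_2,\xi_2,\dots),$$
with equality at $w=0$. If $p$ is a supergradient of $W$ at $y$, the left side is at most $W(y)+p\cdot(y*w-y)$. Comparing gradients at $w=0$ gives
$$\Theta(y)p=E_Q[SU_y].$$
Here $\Theta(y)$ is the identity matrix in the additive case and $\operatorname{diag}(y)$ in the multiplicative case.

Taking $\Phi=1$ in A.6 shows that $E_QS=0$. Let $s_1=E_Q[S\mid e_1]$, and let $s_t=E_Q[S\mid e_t]-E_Q[S\mid e_{t-1}]$ for $t\ge2$. Then $S=\sum_ts_t$ in $L^2$, and $\sum_tE_Q|s_t|^2\le I$. The utilities before date $t$ are orthogonal to $s_t$. The rest of $U_y$ has conditional expectation $\delta^{t-1}V(e_t,k_t)$ given $e_t$. Hence

$$(3.2)\qquad \Theta(y)p=\sum_{t\ge1}\delta^{t-1}E_Q\big[s_tV(e_t,k_t)\big].$$

Now let $p'$ and $(k'_t,z'_t)$ correspond to $y'$, and write $\Gamma=\Gamma(y,y')$. Summing (2.4) gives $\alpha\sum_{t\ge1}\delta^{t-1}E_Q|z_t-z'_t|^2\le\Gamma$, and so

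$$(3.3)\qquad \sum_{t\ge1}\delta^{t-1}E_Q|k_t-k'_t|^2\le L^2\big(|y-y'|^2+\Gamma/\alpha\big).$$

Subtract the two versions of (3.2). By Lemma 2.1, the Cauchy–Schwarz inequality, and (3.3),
$$|\Theta(y)p-\Theta(y')p'|\le\Lambda\sum_{t\ge1}\delta^{t-1}E_Q\big[|s_t|\,|k_t-k'_t|\big]\le\Lambda L\sqrt I\,\big(|y-y'|+\sqrt{\Gamma/\alpha}\big).$$
On $Y$ the matrix $\Theta$ is Lipschitz and has a bounded inverse, and $|p'|\le\Lambda L$. Thus there is $C_1$, independent of $\delta$ and of the history, such that
$$|p-p'|\le4C_1\big(|y-y'|+\sqrt\Gamma\big).$$
On the other hand, concavity gives $\Gamma\le\frac14(p-p')\cdot(y'-y)$. Combining the two,
$$\Gamma\le C_1|y-y'|^2+C_1|y-y'|\sqrt\Gamma\le\big(C_1+\tfrac12C_1^2\big)|y-y'|^2+\tfrac12\Gamma .$$
Take $N=2C_1+C_1^2$. *Q.E.D.*

THEOREM 3.3: *Under A.1–A.6 there is $\delta_0<1$ such that the turnpike property holds for all $\delta\in[\delta_0,1)$, with $C$ and $\lambda$ independent of $\delta$. In particular, the steady state is unique and pure, and every optimal program converges to it almost surely.*

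PROOF: By stationarity, Proposition 3.1 applies almost surely at every date. Use it with $y=P(h_{t+1},z_t)$ and $y'=P(h_{t+1},z'_t)$, and average over $\omega_{t+1}$. This gives $E_tG_{t+1}\le NL^2|z_t-z'_t|^2$. The exceptional histories do not depend on the stocks. With $\beta=\alpha/(NL^2)$, (2.4) now yields $G_t\ge(\delta+\beta)E_tG_{t+1}$. Therefore
$$E_0|k_{t+1}-k'_{t+1}|^2\le(L^2B/\alpha)(\delta+\beta)^{-t}.$$
Choose $\delta_0<1$ with $\delta_0+\beta>1$, and apply Lemma 2.3. *Q.E.D.*

## 4. SINGULAR SHOCKS AND THE FAILURE OF STABILITY

In this section the output shocks are additive and transitory, with a given compactly supported law $\mu$ on $R^m$.

THEOREM 4.1: *In each of the following cases there are an economy with these shocks, having one activity and an independent and identically distributed environment, and a sequence $\delta_n\uparrow1$, with the stated properties.*

(a) *If $\mu$ is singular, the economy is strongly convex and has no pure steady state at any $\delta_n$.*

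(b) *If $\mu$ has finite support, the economy is strongly convex and has at least two steady states at every $\delta_n$.*

(c) *For arbitrary $\mu$, the economy satisfies A.1–A.4 and has no pure steady state at any $\delta_n$.*

We fix the technology first and then construct preferences. Let $v\gg0$ be a unit vector. Let $q$ be a strictly convex $C^2$ function on $[0,1]$, with $q(0)=q'(0)=0$ and $q'(\frac12)=\frac12$. Put
$$Z=[0,1],\qquad l(z)=z,\qquad M=1,\qquad R(z)=q(z)v,\qquad P(z)=y_0+zv .$$
All stocks after the initial date lie in the compact set
$$K_1=\{y_0+zv+\xi:\ z\in[0,1],\ \xi\in\operatorname{supp}\mu\}.$$
Take $y_0\gg0$ so large that $k\gg q(1)v$ on $K_1$. Then A.4 holds, and every $z$ is feasible on $K_1$. Let $\zeta_n$ increase strictly to $\frac12$, with $\zeta_1>\frac14$, and put
$$\delta_n=\zeta_n+q'(\zeta_n)\uparrow1,\qquad A_n=\sqrt{2/(1+\delta_n)}\in(1,\sqrt2).$$

If utility were $v\cdot c-z^2/2$, where $z$ is labor, the constant level $\zeta_n$ would be optimal at $\delta_n$. Because these levels are distinct, utility can be modified near each of them separately.

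PROPOSITION 4.1: *There are numbers $\epsilon_n>0$, depending only on the data above, with the following property. Suppose that for each $n$ we are given numbers $d_n\in(0,\epsilon_n]$ and $N_n>0$, a convex function $\psi_n$ on $R^m$, and a continuous function $T_n:\Omega\times R\to[0,d_n]$ that is $1$-Lipschitz in its second argument. Suppose that:*

(i) *on $K_1$, $|\psi_n|$ and the norms of its subgradients are at most $\epsilon_n$;*

(ii) *along every line parallel to $v$, $\psi_n$ has an $N_n$-Lipschitz derivative;*

(iii) *$q''\le(1-\delta_n)N_n/4$ on $[\zeta_n,\zeta_n+d_n]$.*

*Then there is one utility function, satisfying A.2 and making all commodities desirable, for which the optimal policy at each $\delta_n$ is given on $K_1$ by*

$$(4.1)\qquad z_t=\zeta_n+T_n\big(\omega_t,\sigma_n(k_t)\big),\qquad\text{where }\sigma_n=(A_n/N_n)\,\partial_v\psi_n .$$

PROOF: Let $\bar\xi$ be the mean of $\mu$. Define $C_n$ by
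$$(1-\delta_n)C_n=\delta_n\big(\zeta_n+v\cdot(y_0+\bar\xi)\big)-q(\zeta_n)-\zeta_n^2/2,$$
and put
$$V_n(k)=v\cdot k-\psi_n(k)+C_n,\qquad W_n(z)=\int V_n(y_0+zv+\xi)\,\mu(d\xi).$$
The function $W_n$ is concave, its derivative is $N_n$-Lipschitz, and $|W_n'-1|\le\epsilon_n$.

For each $n$ and each $k\in K_1$, choose a supergradient $p$ of $V_n$ at $k$. Given $\omega$, let $\hat z$ be the level prescribed by (4.1), and let $\hat c=k-q(\hat z)v$. Define the affine function
$$\pi_{n,\omega,k}(c,z)=V_n(k)-\delta_nW_n(\hat z)+p\cdot(c-\hat c)+\big[(p\cdot v)q'(\hat z)-\delta_nW'_n(\hat z)\big](z-\hat z).$$
If $\psi_n$ and $T_n$ were zero, the choice of $C_n$ and $\delta_n$ would make this function equal to
$$\pi^0_n(c,z)=v\cdot c-z^2/2+(z-\zeta_n)^2/2 .$$
In general its coefficients differ from those of $\pi_n^0$ by at most a constant times $\epsilon_n$, and the constant does not depend on $n$. We take $\epsilon_n\le\frac12$ tending to zero, and small enough that $v/2\le p\le2v$ and that the coefficient of $z$ is negative. Define
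$$u(\omega,c,c_0)=\inf_{n\ge1,\ k\in K_1}\pi_{n,\omega,k}(c,1-c_0).$$
The coefficients are uniformly bounded. For each $n$ they are equicontinuous in $\omega$, and their oscillation in $\omega$ tends to zero with $\epsilon_n$. Hence $u$ is finite and continuous. It is concave, and it is strictly increasing in each $c_i$ and nondecreasing in $c_0$.

We claim that each plane attains the infimum at its own point:

$$(4.2)\qquad \pi_{n',\omega,k'}(\hat c,\hat z)-\pi_{n,\omega,k}(\hat c,\hat z)\ge0\qquad\text{for all }n',k'.$$

If $n'\ne n$, comparison with $\pi^0_{n'}$ and $\pi^0_n$ shows that the left side is at least $\frac12(\zeta_n-\zeta_{n'})^2-C'(\epsilon_n+\epsilon_{n'})$, for a fixed constant $C'$. This is nonnegative once we also require, for every $n$, that $4C'\epsilon_n\le\min_{j\ne n}(\zeta_n-\zeta_j)^2$.

If $n'=n$, drop the index, and let $p'$ and $\hat z'$ correspond to $k'$. Substitution shows that the left side of (4.2) equals

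$$(4.3)\qquad D_\psi(k,k')-(p'\cdot v)D_q(\hat z,\hat z')-\delta D_{-W}(\hat z,\hat z').$$

By (ii), for every real $s$,
$$0\le D_\psi(k+sv,k')\le D_\psi(k,k')+s\big[\partial_v\psi(k)-\partial_v\psi(k')\big]+Ns^2/2 .$$
Minimizing over $s$, and using the Lipschitz property of $T$, we get
$$D_\psi(k,k')\ge\frac{|\partial_v\psi(k)-\partial_v\psi(k')|^2}{2N}\ge\frac{N}{2A^2}(\hat z-\hat z')^2=\frac{(1+\delta)N}{4}(\hat z-\hat z')^2 .$$
Since $p'\cdot v\le2$, condition (iii) bounds the two subtracted terms in (4.3), taken together, by
$$\Big[\frac{(1-\delta)N}{4}+\frac{\delta N}{2}\Big](\hat z-\hat z')^2=\frac{(1+\delta)N}{4}(\hat z-\hat z')^2 .$$
This proves (4.2).

Finally, for $k\in K_1$ and any $z\in[0,1]$, bounding $u$ by the plane $\pi_{n,\omega,k}$ gives
$$u(\omega,k-q(z)v,1-z)+\delta_nW_n(z)\le V_n(k)-(p\cdot v)D_q(z,\hat z)-\delta_nD_{-W_n}(z,\hat z)\le V_n(k).$$
By (4.2), equality holds at $z=\hat z$. So $V_n$ solves (2.2) on $K_1$, a set that no program leaves. It is therefore the value function there, and (4.1) is the optimal policy. *Q.E.D.*

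The factor $A_n$ exceeds one. The policy can thus magnify differences in stocks wherever $\partial_v^2\psi_n$ equals its upper bound $N_n$. In a strongly convex economy, (iii) forces $N_n$ to be large, and (i) then confines this region to a small volume. A singular law can nevertheless put almost all of its mass there.

PROOF OF THEOREM 4.1: (a) Take $q(z)=z^2/2$, and let $v$ be given by L.a.3. Let the $\omega_t$ be independent and uniform on the circle $\Omega=R/2\mathbb Z$. Fix $n$ and omit it from the notation.

Choose $\eta>0$ so small that $\eta|k|^2/2$ and $\eta|k|$ are at most $\epsilon/2$ on $K_1$. Next choose $N>\eta$ with $N\ge4/(1-\delta)$. Then choose $\beta>0$ so small that
$$\rho\equiv A^{-1/2}\big(1+\beta\sqrt{N/\eta}\big)<1 .$$
By L.a.3 there are a convex function $\phi$, with $\phi(0)=0$ and an arbitrarily small Lipschitz constant, and an open set $O$ with $\mu(O)>1-\beta$, such that $\partial_v^2\phi\le N-\eta$ along every line, with equality on $O$. If the Lipschitz constant is small enough, the function
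$$\psi(k)=\phi(k-y_0-\zeta v)+\eta|k|^2/2$$
satisfies (i) and (ii). Condition (iii) holds by the choice of $N$. Choose a compact set $O'\subset O$ with $\mu(O')>1-\beta$, and $d\in(0,\epsilon]$ with $O'+[0,d]v\subset O$. Let $\tau(s)$ be the distance from $s$ to the nearest even integer, and put
$$T(\omega,s)=d\,\tau(\omega+s/d).$$
Having done this for every $n$, apply Proposition 4.1.

At the discount factor $\delta=\delta_n$, consider two optimal programs with $z_0,z'_0\in[\zeta,\zeta+d]$ that face the same shocks from date $1$ on. Put $\Delta_t=|z_t-z'_t|/d\le1$. Their next stocks differ by $(z_t-z'_t)v$. Hence
$$|\sigma(k_{t+1})-\sigma(k'_{t+1})|/d=a_{t+1}\Delta_t,$$
where $A\eta/N\le a_{t+1}\le A$, and $a_{t+1}=A$ if $\xi_{t+1}\in O'$. In particular, $E_t\,a_{t+1}^{-1/2}\le\rho$.

Given the past and $\xi_{t+1}$, the variable $\Delta_{t+1}$ is distributed as $|\tau(\omega+x)-\tau(\omega)|$, where $x=a_{t+1}\Delta_t\le\sqrt2$ and $\omega$ is uniform. For $0<x\le1$, this equals $x$ with probability $1-x$, and is otherwise uniform on $[0,x]$. Its moment of order $-\frac12$ is then $x^{-1/2}+x^{1/2}$. For $1<x\le\sqrt2$, its law is the same as for $2-x$, and that moment is less than $3$. Therefore

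$$(4.4)\qquad E_t\Delta_{t+1}^{-1/2}\le\rho\,\Delta_t^{-1/2}+3 .$$

Suppose that $k^*$ is a pure steady state, and put $z^*(e)=f(e,k^*(e))$. Almost surely $k^*(e_1)=P(z^*(e_0))+\xi_1$. This stock lies in $K_1$ and is independent of $\omega_1$. So, by (4.1), $z^*$ is uniformly distributed on $[\zeta,\zeta+d]$.

Form $e'_t$ from $e_t$ by replacing all entries dated $0$ or earlier with an independent copy. Then (4.4) applies to $z_t=z^*(e_t)$ and $z'_t=z^*(e'_t)$. The initial levels are independent and uniform, so $E\Delta_0^{-1/2}<\infty$. Hence $E\Delta_t^{-1/2}$ is bounded in $t$.

On the other hand, $z^*$ can be approximated in $L^1(\nu)$ by functions of finitely many recent entries. The histories $e_t$ and $e'_t$ both have law $\nu$, and they share their last $t$ entries. Hence $E\Delta_t\to0$. By Jensen's inequality $E\Delta_t^{-1/2}\to\infty$, a contradiction.

(b) Construct $\psi$ as in (a), with $\beta$ also smaller than every atom of $\mu$. We may then take $O'=\operatorname{supp}\mu$. Let $\Sigma$ be the finite set $\sigma(y_0+\zeta v+O')$. Reduce $d$ so that distinct points of $\Sigma$ are more than $3d$ apart, and put
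$$T(s)=\min\{d,\operatorname{dist}(s,\Sigma)\}.$$
If $z_t=\zeta+s$ with $0\le s\le d$, then (4.1) gives $z_{t+1}=\zeta+\min\{d,As\}$, whatever the shock. The constant levels $\zeta$ and $\zeta+d$ are both optimal, and they give different steady states.

(c) Take any unit vector $v\gg0$. Let $q''(z)$ be proportional to the distance from $z$ to the set $\{\zeta_n\}$, with the constant chosen so that $q'(\frac12)=\frac12$. Then $q$ is strictly convex, and $q''(\zeta_n)=0$. For each $n$, choose $\eta$ as in (a), and put $\psi(k)=\eta|k|^2/2$ and $N=\eta$. Take $d\le\epsilon$ so small that (iii) holds. Use the environment and the function $T$ of part (a). Now $a_{t+1}=A$ always, so (4.4) holds with $\rho=A^{-1/2}$. The rest of the argument is unchanged. *Q.E.D.*

Combining the two halves of the paper, we obtain a characterization.

THEOREM 4.2: *Let $\mu$ be a compactly supported probability measure on $R^m$. Consider the class of all economies that satisfy A.1–A.5 and have additive transitory shocks with law $\mu$. The following are equivalent:*

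(i) *$\mu$ is nonsingular;*

(ii) *each economy in the class has the turnpike property for all $\delta$ sufficiently near one;*

(iii) *each economy in the class has a pure steady state for all $\delta$ sufficiently near one.*

PROOF: Theorem 3.2 shows that (i) implies (ii). Lemma 2.3 shows that (ii) implies (iii). Theorem 4.1(a) shows that (iii) implies (i). *Q.E.D.*

REMARKS: (i) Take $\mu$ nonsingular in Theorem 4.1(c). For large $n$, Theorem 3.1 gives a unique steady state that is stable in distribution. Yet in that steady state the entire history of shocks does not determine the stocks. So the general notion of steady state in [13] is needed even at low discount rates, and A.5 cannot be dropped from Theorem 3.2 or Theorem 3.3. (ii) Theorem 4.1(b) shows that Theorem 3.1 does not extend to any finitely supported law. We do not know whether some singular laws guarantee uniqueness of the steady state.

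## APPENDIX

L.a.1. *Under A.1, A.2, and A.4, the value $V$ is bounded and Borel, is continuous, concave, and nondecreasing in $k$, and satisfies (2.2). There is a Borel maximizer, and a program is optimal if and only if it almost surely chooses a maximizer at every date.*

PROOF: The functions on $\mathscr E\times K$ with the listed properties form a complete space in the sup-norm. Insert one of them on the right of (2.2). For fixed $e$, the maximand is continuous and concave on the compact convex set of feasible pairs $(k,z)$. The maximum is therefore concave and upper semicontinuous in $k$, and it is clearly nondecreasing. A finite concave function on a box is also lower semicontinuous [22, Theorem 10.2].

The feasible set is nonempty and compact, and has a closed graph in $(h,k)$. The measurable maximum theorem [1, Theorem 18.19] shows that the maximum is Borel and that a Borel maximizer exists. Thus (2.2) defines a contraction of the space into itself. The usual verification argument for bounded discounted returns [2] identifies its fixed point with $V$ and gives the last assertion. *Q.E.D.*

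The next lemma is a standard quantitative form of Alexandrov's theorem on second derivatives.

L.a.2. *Let $F$ be concave and $\Lambda$-Lipschitz on $K_0=[a,b]^m$, and let $N>0$. For all $k\in K_0$ outside a set of volume at most $6m^2\Lambda b^{m-1}/N$,*
$$F\big(\tfrac12(k+k')\big)-\tfrac12F(k)-\tfrac12F(k')\le N|k-k'|^2\qquad\text{for all }k'\in K_0 .$$

PROOF: Extend $F$ to a concave $\Lambda$-Lipschitz function on $R^m$ by the formula $\max_{k\in K_0}[F(k)-\Lambda|x-k|]$. On any line parallel to a coordinate axis, $-F''$ is a positive measure of mass at most $2\Lambda$. By the Hardy–Littlewood inequality [23, Theorem 7.4], outside a set of points $x$ of length at most $6m\Lambda/N$, this measure gives mass at most $2sN/m$ to every interval $(x-s,x+s)$.

Discard the exceptional points for all $m$ directions, together with the null set where $F$ is not differentiable. By Fubini's theorem, the discarded part of $K_0$ has at most the stated volume. At a remaining point $k$, for all $i$ and $s$,
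$$F(k+s\mathbf 1_i)\ge F(k)+s\,\partial_iF(k)-2Ns^2/m .$$
By concavity,
$$F(k+w)\ge\frac1m\sum_iF(k+mw_i\mathbf 1_i)\ge F(k)+\nabla F(k)\cdot w-2N|w|^2 .$$
Also $F(k+w/2)\le F(k)+\nabla F(k)\cdot w/2$. Take $w=k'-k$ and combine the two inequalities. *Q.E.D.*

For the last lemma we use a theorem of Brenier [5] and McCann [16, Theorem 4.4]. If $O$ is a bounded open set and $\mathcal B$ is a ball, there is a convex function whose gradient carries the uniform distribution on $O$ to the uniform distribution on $\mathcal B$. Its almost everywhere defined Hessian has determinant $\operatorname{vol}\mathcal B/\operatorname{vol}O$ almost everywhere in $O$. We apply this as in the transportation proof of the isoperimetric inequality. The final step is the regularization of Lasry and Lions [11], performed in one direction only.

L.a.3. *Let $\mu$ be a singular probability measure on $R^m$. There is a unit vector $v\gg0$ with the following property. For all positive $\epsilon$, $N$, and $\beta$, there are a convex $\epsilon$-Lipschitz function $\phi$ on $R^m$ and an open set $O$ with $\mu(O)>1-\beta$, such that $\phi$ has an $N$-Lipschitz derivative along every line parallel to $v$, and $\partial_v^2\phi=N$ on $O$.*

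PROOF: For each $j$, choose a compact set $X_j$ of volume zero with $\mu(X_j)>1-1/j$. Let $\mathcal B_j$ be the ball of radius $1/j$ about the origin. Choose a bounded open set $O_j\supset X_j$ with $\operatorname{vol}O_j\le j^{-m}\operatorname{vol}\mathcal B_j$, and take the convex function that transports $O_j$ to $\mathcal B_j$. Replace it by the supremum of its tangent planes at those points of $O_j$ where its gradient lies in $\mathcal B_j$. This leaves it unchanged on $O_j$ and makes it $(1/j)$-Lipschitz on $R^m$.

By the inequality of arithmetic and geometric means, the trace of its Hessian is at least $mj$ almost everywhere in $O_j$. The distributional Laplacian of a convex function is a positive measure whose absolutely continuous part is this trace [9, Sections 6.3–6.4]. Mollifying at a small enough scale therefore gives a smooth convex $(1/j)$-Lipschitz function $\phi_j$ whose Laplacian is at least $mj$ on $X_j$.

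At each $x\in X_j$, the Hessian of $\phi_j$ has an eigenvalue at least $j$. If $w$ is a corresponding unit eigenvector, then $\partial_v^2\phi_j(x)\ge j(v\cdot w)^2$ for every $v$. It follows that $\partial_v^2\phi_j(x)\to\infty$ in probability when $x$ has law $\mu$ and $v$ is independent and uniform on the unit sphere. Pass to an almost surely convergent subsequence. By Fubini's theorem, for almost every $v$ we have $\partial^2_v\phi_j\to\infty$ $\mu$-almost everywhere. Fix such a $v$ with $v\gg0$.

Given $\epsilon$, $N$, and $\beta$, take $j>1/\epsilon$ in the subsequence, so large that the open set $O=\{\partial_v^2\phi_j>N\}$ has $\mu(O)>1-\beta$. Define
$$\phi^+(x)=\sup_s\big[\phi_j(x+sv)-Ns^2/2\big],\qquad \phi(x)=\inf_s\big[\phi^+(x+sv)+Ns^2/2\big].$$
Both operations preserve convexity and the Lipschitz bound. Substitution gives

$$(\text{a}.1)\qquad \phi(x+sv)-Ns^2/2=\inf_{s'}\ \sup_{t}\big[\phi_j(x+tv)-Nt^2/2+Ns'(t-s)\big].$$

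The right side is the least concave majorant of the function $s\mapsto\phi_j(x+sv)-Ns^2/2$. Thus, along each line parallel to $v$, $\phi$ is convex and $\phi-Ns^2/2$ is concave. So $\phi$ has an $N$-Lipschitz derivative along the line.

If $x\in O$, the function being majorized is strictly convex near $s=0$. It therefore lies strictly below its least concave majorant there, and the majorant is affine near $s=0$. By (a.1), $\partial_v^2\phi(x)=N$. *Q.E.D.*
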